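# A short proof of the Lipschitz formula for integral kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz constant of a kernel feature map controls the sensitivity of every predictor built from the kernel. Reverdi, Zhang, Gamboa and Gratton computed this constant exactly for integral kernels with differentiable features, and proved that the feature map is Fréchet differentiable. We give a short, self-contained proof of their full theorem. Its two formulas are obtained in $L^2(P)$, without computing the norm of a derivative in the reproducing kernel Hilbert space. The only tools are dominated convergence, the scalar mean value theorem, and the extension of a bounded linear map. Their measurability assumption and the completeness of the input space are not needed. We then treat their two applications briefly. For neural networks with Gaussian weights, we find an additional term, which can be omitted when the closure of the domain contains the origin.

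## 1. Introduction

To certify that a predictor resists small perturbations of its input, it is often enough to bound its Lipschitz constant. For kernel methods, a single number gives such a bound for a whole class of predictors. Let $k$ be a kernel on $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$ and feature map $\varphi_k(x)=k(x,\cdot)$. Every $h\in\mathcal H_k$ satisfies
$$\operatorname{Lip}(h)\le \operatorname{Lip}(\varphi_k)\,\|h\|_{\mathcal H_k}.$$

Bounds on $\operatorname{Lip}(\varphi_k)$ appear in [2, 4, 9]. Reverdi, Zhang, Gamboa and Gratton [6, Theorem 2.5] found its exact value for the integral kernels
$$k(x,y)=\int_\Omega\phi(\omega,x)\,\phi(\omega,y)\,dP(\omega)$$
used in random feature methods [5], when $\phi$ is Lipschitz and differentiable in a suitable sense. To our knowledge, theirs is the only proof at this level of generality. It describes $\mathcal H_k$ as the image of an operator $S$ on $L^2(P)$, with the quotient norm, and then computes the norm of $D\varphi_k$. The quotient norm first gives only an inequality. Equality requires a second differentiation argument, showing that the derivatives of $\phi$ are orthogonal to $\operatorname{Ker}S$.

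We show that this computation can be left out. A Lipschitz constant depends only on distances, so it can be computed from the map $x\mapsto\phi(\cdot,x)\in L^2(P)$ instead of $\varphi_k$. The differentiability of $\varphi_k$ is a separate matter, and follows because $\varphi_k$ is a bounded linear image of that map. The tools are classical, and our contribution is the shorter route.

Section 2 states the theorem and compares the two arguments. Sections 3 and 4 revisit the applications of [6] to random neural networks and to shift-invariant kernels. They play no part in the main proof, which is contained in Appendix A.1.

**Notations.** All vector spaces are real, and $(\Omega,\mathcal A,P)$ is a probability space. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(P)$. A normed space $E$ has norm $\|\cdot\|$, closed unit ball $\bar B_E$ and dual $E^*$. The space $\mathbb R^d$ carries the Euclidean norm. The letter $D$ denotes a Fréchet derivative, and $\operatorname{Lip}(f)\in[0,\infty]$ is the least Lipschitz bound of $f$.

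## 2. Integral kernels with differentiable features

### 2.1. Preliminaries on integral kernels

**Definition 2.1 (Integral kernel).** Let $\phi:\Omega\times\mathcal X\to\mathbb R$ be such that $\theta(x):=\phi(\cdot,x)$ belongs to $L^2(P)$ for each $x\in\mathcal X$. The integral kernel of $\phi$ is $k(x,y)=\langle\theta(x),\theta(y)\rangle$.

We use only two facts about the RKHS, both part of its definition [1]: it is a Hilbert space, and $\langle\varphi_k(x),\varphi_k(y)\rangle_{\mathcal H_k}=k(x,y)$. Expanding squares gives, for finitely many $c_i\in\mathbb R$ and $x_i\in\mathcal X$,
$$\Big\|\sum_i c_i\varphi_k(x_i)\Big\|_{\mathcal H_k}^2=\sum_{i,j}c_ic_j\,k(x_i,x_j)=\Big\|\sum_i c_i\theta(x_i)\Big\|_2^2. \tag{2.1}$$

### 2.2. The Lipschitz constant of the feature map

**Theorem 2.2** (cf. [6, Theorem 2.5]). *Let $\mathcal X$ be a nonempty open convex subset of a normed space $E$, and let $k$ be the integral kernel of $\phi$. Suppose that:*

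*(i) some $F\in L^2(P)$ satisfies $\operatorname{Lip}(\phi(\omega,\cdot))\le F(\omega)$ for almost every $\omega$;*

*(ii) for each $x\in\mathcal X$, the function $\phi(\omega,\cdot)$ is Fréchet differentiable at $x$ for almost every $\omega$.*

*Then $D_x\phi(\cdot,x)[z]$ defines an element of $L^2(P)$ for all $x\in\mathcal X$ and $z\in E$. The map $\varphi_k$ is Fréchet differentiable on $\mathcal X$, the derivative $D_xD_yk$ exists on $\mathcal X\times\mathcal X$, and*
$$\operatorname{Lip}(\varphi_k)=\sup_{x\in\mathcal X,\ z\in\bar B_E}\big\|D_x\phi(\cdot,x)[z]\big\|_2=\sup_{x\in\mathcal X,\ z\in\bar B_E}\big(D_xD_yk(x,x)[z,z]\big)^{1/2}\le\|F\|_2. \tag{2.2}$$

The null set in (ii) may depend on $x$, as it does for ReLU features. The statement in [6] also assumes that $E$ is complete and that $D_x\phi(\cdot,x)[z]$ is measurable.

Appendix A.1 proves the theorem in four steps. The first shows that $\theta$ is differentiable. It uses the same domination by $2F$ as [6], an argument also familiar in asymptotic statistics (see the proof of [8, Lemma 19.31]). The other three steps replace the rest of the original proof as follows.

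| Conclusion | Argument in [6] | Argument here |
|---|---|---|
| $\varphi_k$ is differentiable | Representation theorem for $\mathcal H_k$, quotient norm, and remainder estimates in $\mathcal H_k$ | $\varphi_k=U\circ\theta$ with $U$ bounded and linear |
| First formula | Orthogonality to $\operatorname{Ker}S$ by a second differentiation, and the vector-valued mean value inequality | $\operatorname{Lip}(\varphi_k)=\operatorname{Lip}(\theta)$, and the scalar mean value theorem |
| Second formula | Reproducing property for derivatives | Differentiation of $\langle\theta(x),\theta(y)\rangle$ |

It is well known that all feature maps of a kernel induce the same distance [4, Lemma 2.1], and [6, Theorem 2.6] uses this to detect feature maps that are not Lipschitz. The operator $U$ is the usual map from a feature space to the RKHS [7, Theorem 4.21], and coincides with $S$. We construct it directly from (2.1), and need no description of its range, its null space or the quotient norm.

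The usual differentiability criteria for feature maps, such as [7, Lemma 4.34] and the one in [3], assume that the mixed derivative of $k$ is continuous near the diagonal. They therefore do not cover Theorem 2.2. For instance, $\phi(\omega,x)=x^2\sin(1/x)$ on $(-1,1)$, extended by $0$ at the origin, satisfies (i) and (ii), but its kernel has a mixed derivative that is discontinuous at $(0,0)$.

## 3. Application to random neural networks with Gaussian weights

Let $\mathcal X\subset\mathbb R^d$ be nonempty, open and convex, and take $\phi((w,b),x)=\sigma(w^\top x+b)$. We assume that $\sigma$ is Lipschitz, and set $\sigma'=0$ where it has no derivative. The weight $w$ has law $\mathcal N(0,\gamma^2I_d)$ with $\gamma>0$. The bias $b$ is independent of $w$, has a density, and satisfies $\mathbb E\,b^2<\infty$. For $r\ge0$ and $\zeta\sim\mathcal N(0,\gamma^2)$ independent of $b$, put
$$a(r)=\mathbb E\big[\zeta^2\sigma'(r\zeta+b)^2\big],\qquad c(r)=\gamma^2\,\mathbb E\big[\sigma'(r\zeta+b)^2\big].$$

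**Corollary 3.1.** *If $d\ge2$, then*
$$\operatorname{Lip}(\varphi_k)^2=\sup_{x\in\mathcal X}\max\{a(\|x\|),\,c(\|x\|)\}. \tag{3.1}$$
*If $d=1$, or if $0$ lies in the closure of $\mathcal X$, then*
$$\operatorname{Lip}(\varphi_k)^2=\sup_{x\in\mathcal X}a(\|x\|). \tag{3.2}$$

See Appendix A.2 for the proof. The term $a$ comes from the direction of $x$, and the term $c$ from the directions orthogonal to it. In [6, Theorem 3.3], formula (3.2) is stated for every open convex domain. The next example shows that some restriction is necessary.

**Example 1 (Clipped activation).** Let $d\ge2$, $\gamma=1$ and $\sigma(u)=\max(-1,\min(u,1))$. Take $b$ uniform on $[-1,1]$ and $\mathcal X=\{x:x_1>4\}$. For $r>4$, the condition $\sigma'(r\zeta+b)\ne0$ forces $|\zeta|\le1/2$, so $0<a(r)\le c(r)/4$. By (3.1), $\operatorname{Lip}(\varphi_k)$ is at least twice the value given by (3.2).

The cosine and ReLU examples of [6] are unaffected. In both, $a$ is constant, and then $c=a$ by (A.1) below.

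## 4. Application to shift-invariant kernels

Let $k(x,y)=\kappa(x-y)$ on a nonempty open convex set $\mathcal X\subset\mathbb R^d$, where $\kappa:\mathbb R^d\to\mathbb R$ is continuous and positive definite with $\kappa(0)>0$. Bochner's theorem provides a symmetric random vector $w$ such that $\kappa(z)=\kappa(0)\,\mathbb E\cos(w^\top z)$. Here the distances between features are explicit, so the finite and infinite cases can be handled together.

**Proposition 4.1** ([6, Theorem 4.1]). *The map $\varphi_k$ is Lipschitz if and only if $\mathbb E\|w\|^2<\infty$. In that case $\kappa$ is twice differentiable, and*
$$\operatorname{Lip}(\varphi_k)^2=\kappa(0)\,\lambda_{\max}\big(\mathbb E[ww^\top]\big)=\lambda_{\max}\big(-\nabla^2\kappa(0)\big),$$
*where $\lambda_{\max}$ is the largest eigenvalue.*

The proof, in Appendix A.3, is the classical Fatou argument for the second moment of a characteristic function. For normalized kernels on $\mathbb R^d$ with $\kappa$ of class $C^2$ near $0$, the Hessian expression already follows from [9, Corollary 3].

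## 5. Conclusion

Assumptions (i) and (ii) serve to make $\theta$ differentiable in $L^2(P)$, with a bounded derivative. After that, both formulas for $\operatorname{Lip}(\varphi_k)$ are elementary calculus, and the RKHS enters only through (2.1). In particular, Steps 2–4 below apply to any kernel with a Fréchet differentiable feature map into some Hilbert space, provided the suprema are allowed to be infinite.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.2

**Step 1: $\theta$ is differentiable.** Fix $x\in\mathcal X$. After discarding one null set, each $\phi(\omega,\cdot)$ is $F(\omega)$-Lipschitz and differentiable at $x$. For $z\in E$, the function
$$A_xz:=D_x\phi(\cdot,x)[z]=\lim_{n\to\infty}n\big(\phi(\cdot,x+z/n)-\phi(\cdot,x)\big)$$
is a pointwise limit of measurable functions bounded in absolute value by $F\|z\|$. Hence $A_x$ is a linear map from $E$ to $L^2(P)$, with $\|A_x\|_{\mathrm{op}}\le\|F\|_2$. For any sequence of nonzero $z_n\to0$ with $x+z_n\in\mathcal X$, the functions
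$$\frac{|\phi(\cdot,x+z_n)-\phi(\cdot,x)-A_xz_n|}{\|z_n\|}$$
tend to $0$ pointwise and are bounded by $2F$. By dominated convergence they tend to $0$ in $L^2(P)$. Thus $\theta$ is Fréchet differentiable at $x$, with $D\theta(x)=A_x$.

**Step 2: $\varphi_k$ is differentiable.** By (2.1), the rule $\sum c_i\theta(x_i)\mapsto\sum c_i\varphi_k(x_i)$ is a well-defined linear isometry from the span of $\theta(\mathcal X)$ into $\mathcal H_k$. Extend it by continuity to the closed span, and by zero on the orthogonal complement. This gives a bounded linear map $U:L^2(P)\to\mathcal H_k$, so $\varphi_k=U\circ\theta$ is Fréchet differentiable.

**Step 3: the first formula.** Identity (2.1) with coefficients $1,-1$ gives $\operatorname{Lip}(\varphi_k)=\operatorname{Lip}(\theta)$. The first supremum in (2.2) is $M:=\sup_x\|A_x\|_{\mathrm{op}}\le\|F\|_2$. Since $A_xz$ is the limit in $L^2(P)$ of $(\theta(x+tz)-\theta(x))/t$ as $t\to0$, we have $M\le\operatorname{Lip}(\theta)$.

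Conversely, let $x,y\in\mathcal X$ and $u=\theta(y)-\theta(x)$. Apply the mean value theorem to $t\mapsto\langle u,\theta(x+t(y-x))\rangle$ on $[0,1]$. It gives a point $\xi\in[x,y]\subset\mathcal X$ with
$$\|u\|_2^2=\langle u,A_\xi(y-x)\rangle\le M\,\|u\|_2\,\|y-x\|.$$
Hence $\operatorname{Lip}(\theta)\le M$.

**Step 4: the second formula.** Differentiating $k(x,y)=\langle\theta(x),\theta(y)\rangle$ in $y$ gives $D_yk(x,y)=\langle\theta(x),A_y\,\cdot\,\rangle\in E^*$. For fixed $y$, this is a bounded linear function of $\theta(x)$. It is therefore Fréchet differentiable in $x$, and
$$D_xD_yk(x,y)[z,z']=\langle A_xz,A_yz'\rangle.$$
At $y=x$ and $z'=z$ this equals $\|A_xz\|_2^2$, so the two suprema in (2.2) agree. ∎

### A.2. Proof of Corollary 3.1

The function $\sigma$ grows at most linearly, so $\phi(\cdot,x)\in L^2(P)$. Assumption (i) holds with $F=\operatorname{Lip}(\sigma)\|w\|$. Assumption (ii) holds because $w^\top x+b$ has a density and a Lipschitz function on $\mathbb R$ is differentiable almost everywhere.

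Write $x=re$ with $r=\|x\|$ and $\|e\|=1$, and decompose $z=se+z_\perp$ with $z_\perp\perp e$. Put $\zeta=w^\top e$. The variable $w^\top z_\perp$ is centered, has variance $\gamma^2\|z_\perp\|^2$, and is independent of $(\zeta,b)$. Therefore
$$\|D_x\phi(\cdot,x)[z]\|_2^2=\mathbb E\big[(s\zeta+w^\top z_\perp)^2\sigma'(r\zeta+b)^2\big]=s^2a(r)+\|z_\perp\|^2c(r).$$
Maximize over $s^2+\|z_\perp\|^2\le1$ and apply Theorem 2.2. This gives (3.1) for $d\ge2$, and (3.2) for $d=1$, where $z_\perp=0$.

For the remaining case, let $p$ be the density of $\zeta$ and put $g(u)=\mathbb E\,\sigma'(u+b)^2$. For $t>0$,
$$a(t)=\int_{\mathbb R}g(u)\,\frac{u^2}{t^3}\,p(u/t)\,du,\qquad \frac{u^2}{t^3}\,p(u/t)=\gamma^2\,\frac{\partial}{\partial t}\big[p(u/t)\big].$$
Since $p(u/t)\to0$ as $t\downarrow0$ for $u\neq0$, Tonelli's theorem gives, for $r>0$,
$$\frac1r\int_0^r a(t)\,dt=\frac{\gamma^2}{r}\int_{\mathbb R}g(u)\,p(u/r)\,du=c(r). \tag{A.1}$$
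Also $c(0)=a(0)$. Suppose that $0$ is in the closure of $\mathcal X$, and let $x\in\mathcal X$. By connectedness, every $t\in(0,\|x\|]$ is the norm of a point of $\mathcal X$. Hence $c(\|x\|)\le\sup_{y\in\mathcal X}a(\|y\|)$, and (3.1) reduces to (3.2). ∎

### A.3. Proof of Proposition 4.1

For a unit vector $z$, put $q(z)=\kappa(0)\,\mathbb E(w^\top z)^2\in[0,\infty]$. Whenever $t>0$ and $x,x+tz\in\mathcal X$,
$$\frac{\|\varphi_k(x+tz)-\varphi_k(x)\|_{\mathcal H_k}^2}{t^2}=\kappa(0)\,\mathbb E\,\frac{2-2\cos(t\,w^\top z)}{t^2}.$$
The integrand lies between $0$ and $(w^\top z)^2$, and tends to the latter as $t\to0$. So the left side is at most $q(z)$, and by Fatou's lemma it tends to $q(z)$. It follows that $\operatorname{Lip}(\varphi_k)^2=\sup_{\|z\|=1}q(z)$.

If $\mathbb E\|w\|^2=\infty$, then $q$ is infinite at some coordinate vector. Otherwise the supremum equals $\kappa(0)\lambda_{\max}(\mathbb E[ww^\top])$. In that case the first two derivatives of $z\mapsto\cos(w^\top z)$ are dominated by the integrable functions $\|w\|$ and $\|w\|^2$. Differentiating twice under the expectation gives $-\nabla^2\kappa(0)=\kappa(0)\,\mathbb E[ww^\top]$. ∎
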